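\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,bm}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\El}{\mathcal{E}^{\mathrm{lead}}}
\newcommand{\Ef}{\mathcal{E}^{\mathrm{free}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Control Energy of Single-Input Laplacian Controllable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paths, antiregular graphs and their cascades are known to be Laplacian controllable from one vertex. In this work we ask what this property guarantees about the energy needed to reach an arbitrary unit state, and how far additional inputs improve the guarantee. Consider all simple graphs with $N$ vertices and degrees at most $\Delta$, $3\le\Delta<N$, that are controllable from one vertex. Allow a time $T\ge1$ and $s\le N^{1-\varepsilon}$ inputs, where $\varepsilon>0$ is fixed. It is shown that if $s\le\Delta$ and each input is connected to one optimally selected vertex, then the worst-case energy is $\exp(\Theta(N^2\log\Delta/s))$. If any real input matrix of norm at most one is allowed, it is $\exp(\Theta(N^2\log\Delta/s^2))$. The cascades of identical antiregular graphs need only $\exp(O(N\log N))$ with one input, but placing a comb in front of a cascade of four-vertex graphs preserves the controllability and raises the energy to $\exp(\Theta(N^2))$. A method to select the input vertices is presented as well.
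\end{abstract}

\end{frontmatter}

\section{Introduction}
A network of generators, vehicles or sensors is cheaper to operate if the commands are delivered to a few units and relayed by local interactions to the others. When the interactions follow the consensus policy, the feasibility of this arrangement is decided by the Laplacian controllability of the underlying graph. One input is enough for a path~\cite{par12} and for an antiregular graph~\cite{agu15}, and larger controllable graphs can be grown by attaching leaves~\cite{hud16} or by forming composite graphs~\cite{hsu18}. Hsu and Yang~\cite{hy19} proved that a cascade of identical antiregular graphs is controllable from one vertex, and that it remains so when a vertex is appended. Their aim was to enlarge the choice of topologies under constraints on the degree, the diameter and the control cost. They compared the energies of three eight-vertex graphs numerically, and proposed energy comparisons for other interconnections as a future topic. This raises the question of how much a designer gains by knowing that a graph belongs to the single-input controllable class. How large can the energy be within the class, and how far can it be reduced by more inputs?

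It is understood that a controllable network can be costly to drive~\cite{sun13}. For discrete-time networks with $N$ states and $s$ inputs, Pasqualetti, Zampieri and Bullo~\cite{pas14} and Olshevsky~\cite{ols16} derived lower bounds on the energy from the location of the eigenvalues. For a fixed spectral region the exponents in these bounds are proportional to $N/s$. Related scaling laws in continuous time were reported in~\cite{yan15}, and a recent survey is~\cite{bal26}. These works describe obstacles shared by wide classes of networks. They do not determine the largest finite energy. For real weights there is no such maximum, but for simple graphs the question is meaningful.

We answer it up to a constant factor in the exponent. Let the degrees be at most $\Delta$, where $3\le\Delta<N$, let the control time be at least one, and let $s\le N^{1-\varepsilon}$. If $s\le\Delta$ and the inputs are connected to the best $s$ vertices, then the logarithm of the worst-case energy has order $N^2\log\Delta/s$, with constants depending only on $\varepsilon$. If every input may act on all vertices with real gains, the order is $N^2\log\Delta/s^2$. For $s>\Delta$ our two bounds on the first quantity differ by a factor of order $s/\Delta$. We also show that the cascades of~\cite{hy19} are far from the worst case, although one of their eigenvectors leads to it. This eigenvector grows geometrically along the cascade and has eigenvalue one, which is exactly the value that a comb blocks. Its exponentially small entry at the input is therefore raised to a power equal to the length of the comb.

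Raising a small number to a large power in this way goes back to Mignotte's polynomials with close roots~\cite{mig82}, which Abrams, Landau, Pommersheim and Srivastava~\cite{abr23} realized by nonsymmetric integer matrices. Close eigenvalues alone, however, account only for the $1/s^2$ law. The $1/s$ law comes from many nearly identical modes that must all be driven through one vertex. To keep such a graph controllable, the branches at that vertex must have pairwise disjoint spectra. We achieve this by a two-layer interconnection whose characteristic polynomial can be adjusted modulo two without moving the approximate eigenvalue of interest.

The notations and the known results that we use are collected in Section~2. The upper bounds, the constructions and the main theorem are presented in Section~3. Section~4 concludes the paper with the questions left open.

\section{Preliminaries}
All graphs are simple. The Laplacian matrix of a graph $G$ is $\Lap_G=\mathcal{D}_G-\mathcal{A}_G$, where $\mathcal{D}_G$ and $\mathcal{A}_G$ are the degree and adjacency matrices. We drop the subscript when the graph is clear. If the degrees are at most $\Delta$, the eigenvalues of $\Lap$ lie in $[0,2\Delta]$. The entry of a vector $\bm{x}$ at vertex $v$ is $x(v)$, and $\bm{e}_v$ is a standard basis vector. The symbol $\|\cdot\|$ stands for the Euclidean, spectral or $L^2$ norm. For a polynomial $p$, the sum of the absolute values of its coefficients is $\|p\|_1$. Logarithms are natural. Recall that if $M$ is real symmetric and $\|(M-\mu I)\bm{w}\|\le\eta\|\bm{w}\|$ for some $\bm{w}\ne\bm{0}$, then $M$ has an eigenvalue within $\eta$ of $\mu$.

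We consider the system
\begin{equation}\label{eq:sys}
\dot{\bm{x}}=-\Lap\bm{x}+B\bm{u},\qquad \bm{x}=\bm{0}\text{ at time }0,\qquad B\in\mathbb{R}^{N\times s},\quad\|B\|\le1.
\end{equation}
The energy $E_T(G,B)$ is the supremum, over unit vectors $\bm{y}$, of the least value of $\int_0^T\|\bm{u}\|^2$ among the inputs that reach $\bm{y}$ at time $T$. It is the reciprocal of the smallest eigenvalue of the controllability Gramian. It does not increase with $T$, and it is infinite for an uncontrollable system. For a set $S$ of vertices, called leaders, $B_S$ has the columns $\bm{e}_v$, $v\in S$. Squaring $\dot{\bm{x}}+\Lap\bm{x}=B\bm{u}$ and integrating, we see that the cross term is the final value of $\bm{x}^T\Lap\bm{x}\ge0$. Hence
\begin{equation}\label{eq:reg}
\int_0^T\|\dot{\bm{x}}\|^2\le\int_0^T\|\bm{u}\|^2 .
\end{equation}

We say that $G$ is controllable at $\rho$ if $(\Lap,\bm{e}_\rho)$ is controllable. A rooted graph is called controllable if it is controllable at its root.
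\begin{thm}[cf.~\cite{chen99}]\label{thm:pbh}
A graph is controllable at $\rho$ if and only if no Laplacian eigenvector vanishes at $\rho$. In this case its Laplacian eigenvalues are distinct.
\end{thm}
\begin{thm}\label{thm:grow}
Let $H$ be controllable at $\rho$.
\begin{enumerate}
\item[(a)] \cite[Corollary~3.9]{hy19} If a new vertex is joined to $\rho$, the resulting graph is controllable at the new vertex.
\item[(b)] \cite[Theorem~3.4]{hsu18} If the roots of several copies of $H$ are joined to form a path, the resulting graph is controllable at the first root.
\end{enumerate}
\end{thm}

The antiregular graph on $k\ge3$ vertices is built from one vertex by adding isolated and dominating vertices alternately, ending with a dominating one. Number its vertices in this order. Vertex $1$ is degree-repeating and vertex $k-1$ is terminal. The Laplacian eigenvalues are distinct integers, and the eigenvectors are $\bm{1}$ and
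\begin{equation}\label{eq:anti}
\bm{e}_1+\cdots+\bm{e}_i-i\,\bm{e}_{i+1},\qquad 1\le i\le k-1,
\end{equation}
where $i=k-2$ corresponds to the eigenvalue $1$~\cite{agu15,hy19}. Take $n$ copies, and write $r_i$ and $t_i$ for the vertices $1$ and $k-1$ of the $i$th copy. The cascade $\mathbb{G}_n^k$ is obtained by adding the edges $t_ir_{i+1}$, $1\le i<n$.
\begin{thm}[{\cite[Corollary~3.7]{hy19}}]\label{thm:hy}
The cascade $\mathbb{G}_n^k$ is controllable at $r_1$.
\end{thm}

Let $\mathcal{C}(N,\Delta)$, where $\Delta<N$, be the class of $N$-vertex graphs with degrees at most $\Delta$ that are controllable at some vertex. The quantities to be estimated are
\begin{equation*}
\El:=\max_{G\in\mathcal{C}(N,\Delta)}\ \min_{|S|=s}E_T(G,B_S),\qquad
\Ef:=\max_{G\in\mathcal{C}(N,\Delta)}\ \inf_{B}E_T(G,B),
\end{equation*}
where $B$ ranges over the matrices in~(\ref{eq:sys}). Clearly $\Ef\le\El$.

\section{Main Results}
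We start with the upper bounds. The following lemma converts a polynomial into an input by the usual flatness parametrization~\cite{fli95}.
\begin{lem}\label{lem:reach}
Suppose $\bm{b}$ lies in the sum of the eigenspaces of $m$ distinct Laplacian eigenvalues of an $N$-vertex graph, and $p$ is a real polynomial of degree less than $m$. Then $\dot{\bm{x}}=-\Lap\bm{x}+\bm{b}u$ can be driven from $\bm{0}$ to $p(\Lap)\bm{b}$ in unit time with $|u|\le(8N)^{3m}\|p\|_1$.
\end{lem}
\begin{pf}
Let $\chi(\zeta)$ be the monic polynomial whose roots are these eigenvalues. They lie in $[0,2N]$. Expand $p/\chi=\sum_{i\ge0}c_i\zeta^{-i-1}$ at infinity, and let $\chi_i$ be the polynomial part of $\zeta^{-i-1}\chi$. Then $p=\sum_{i<m}c_i\chi_i$. Cauchy's estimate on $|\zeta|=4N$ gives $|c_i|\le(4N)^{2m}\|p\|_1$ for $i<m$.

Let $q(\tau)$ consist of the terms of degree less than $m$ in the Taylor series of $(1-\tau)^{-m}\sum_{i<m}c_i\tau^i/i!$, and put $z=(1-\tau)^mq$. Then $z^{(i)}(0)=c_i$ and $z^{(i)}(1)=0$ for $i<m$, and
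\[
\|z\|_1\le2^m\binom{2m-1}{m-1}e\max_{i<m}|c_i|\le8^m\max_{i<m}|c_i|.
\]
Put $f=-\chi(d/d\tau)z$. Integration by parts shows that for every root $\lambda$ of $\chi$,
\[
\int_0^1e^{-\lambda\tau}f(\tau)\,d\tau=\sum_{i<m}c_i\chi_i(\lambda)=p(\lambda).
\]
Thus the input $u(\tau)=f(1-\tau)$ reaches $p(\Lap)\bm{b}$. Since $\deg z<2m$, we have $\|f\|_1\le(2m+2N)^m\|z\|_1\le(8N)^{3m}\|p\|_1$.
\end{pf}

The leaders in the next theorem are selected by a determinant-increasing exchange, as in the construction of barycentric spanners~\cite{awe08}. The second estimate uses the integrality of the discriminant, as in~\cite{mah64}.
\begin{thm}\label{thm:ub}
For $T\ge1$ and $1\le s\le N$,
\begin{align}
\El&\le N^3(8N)^{6N}(2\Delta)^{N^2/s},\label{eq:ub1}\\
\Ef&\le N^2(8N)^{8\lceil N/s\rceil}(2\Delta)^{8N^2/s^2}.\label{eq:ub2}
\end{align}
\end{thm}
\begin{pf}
Let $G\in\mathcal{C}(N,\Delta)$ be controllable at $\rho$, and put $\Lambda=2\Delta$ and $K=\Lambda^{N^2/(2s)}$. The vectors $\Lap^j\bm{e}_\rho$, $0\le j<N$, have a nonzero integer determinant. Hence the vectors $(\Lap/\Lambda)^j\bm{e}_\rho$ have norms at most one and form a basis whose determinant has absolute value at least $K^{-s}$.

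As long as some $\bm{e}_v$ has a coordinate of absolute value greater than $K$ in the current basis, replace the corresponding basis vector by $\bm{e}_v$. Each exchange multiplies the absolute determinant by more than $K$. By Hadamard's inequality it never exceeds one, so at most $s-1$ exchanges occur. Let $S$ be any $s$-set containing $\rho$ and the vertices used. By Lemma~\ref{lem:reach} with $m=N$, every vector of the final basis is reached from $S$ by an input of norm at most $(8N)^{3N}$. The absolute coordinates of a unit vector in this basis add up to at most $N^{3/2}K$. This proves~(\ref{eq:ub1}).

Now let $\lambda_1<\cdots<\lambda_N$ be the eigenvalues and $\bm{v}_1,\ldots,\bm{v}_N$ the orthonormal eigenvectors. The discriminant is a nonzero integer, so $\prod_{i<j}(\lambda_j-\lambda_i)\ge1$. All factors are at most $\Lambda$, and $d(d+1)/2$ of them are at most $\lambda_{i+d}-\lambda_i$. Therefore
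\begin{equation}\label{eq:cluster}
\lambda_{i+d}-\lambda_i\ge\Lambda^{-N^2/d^2}.
\end{equation}
For each residue class $J\subseteq\{1,\ldots,N\}$ modulo $s$, take $\bm{b}_J=|J|^{-1/2}\sum_{j\in J}\bm{v}_j$ as a column of $B$. These columns are orthonormal. For $i\in J$ we have $\bm{v}_i=p(\Lap)\bm{b}_J$, where
\[
p(\zeta)=|J|^{1/2}\prod_{j\in J\setminus\{i\}}\frac{\zeta-\lambda_j}{\lambda_i-\lambda_j}.
\]
By~(\ref{eq:cluster}) and $2\sum_{a\ge1}a^{-2}<4$, we obtain $\|p\|_1\le N^{1/2}(8N)^{\lceil N/s\rceil}\Lambda^{4N^2/s^2}$. Applying Lemma~\ref{lem:reach} with $m=|J|$ and expanding the target in the $\bm{v}_i$ gives~(\ref{eq:ub2}).
\end{pf}

The cascades themselves satisfy a much better bound.
\begin{thm}\label{thm:casc}
There is an absolute constant $C$ such that, for all $k\ge3$, $n\ge1$ and $T\ge1$, we have $E_T(\mathbb{G}_n^k,\bm{e}_{r_1})\le N^{CN}$, where $N=kn$.
\end{thm}
\begin{pf}
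Call an eigenvalue $j$ of the antiregular graph inner if it corresponds to $i\le k-3$ in~(\ref{eq:anti}). Its unit eigenvector $\bm{\psi}$ satisfies $\psi(k-1)=0$ and $\psi(1)\ge1/k$. We first show that every eigenvalue $\lambda\ne j$ of the cascade satisfies $\delta:=|\lambda-j|\ge1/(5k^2)$.

Write $\Lap=\Lap_0+ZZ^T$, where $\Lap_0$ belongs to the disjoint copies and $Z$ has the orthogonal columns $\bm{z}_i=\bm{e}_{t_i}-\bm{e}_{r_{i+1}}$. Let $\bm{x}$ be a unit eigenvector for $\lambda$ and put $\bm{f}=Z^T\bm{x}$. Decompose $\bm{x}=\sum_i\alpha_i\bm{\psi}_i+\bm{x}'$, where $\bm{\psi}_i$ is $\bm{\psi}$ on the $i$th copy and $\bm{x}'$ is orthogonal to every $\bm{\psi}_i$. Multiplying
\[
(\Lap_0-jI)\bm{x}'=(\lambda-j)\bm{x}-Z\bm{f}
\]
by $\bm{\psi}_i^T$ gives $\alpha_1=0$ and $(\lambda-j)\alpha_{i+1}=-\psi(1)f_i$. Thus $\|\bm{f}\|\le k\delta$. The spectrum of $\Lap_0$ is integral, so the same equation gives $\|\bm{x}'\|\le\delta+\sqrt2k\delta\le2k\delta$. From $f_i=-\psi(1)\alpha_{i+1}+\bm{z}_i^T\bm{x}'$ we get $\|\bm{\alpha}\|\le4k^2\delta$. Hence $1=\|\bm{x}\|\le5k^2\delta$, as claimed.

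Next, the $(u,v)$ entry of $\adj(\zeta I-\Lap)$ is the sum, over the paths from $u$ to $v$, of $(-1)^{\text{length}}$ times the principal minor of $\zeta I-\Lap$ on the vertices off the path. In one antiregular graph the $(1,k-1)$ entry is therefore monic of degree $k-3$. It vanishes at the inner eigenvalues, where the adjugate is a multiple of $\bm{\psi}\bm{\psi}^T$. In the cascade every path from $r_1$ to $t_n$ visits all $r_i$ and $t_i$, so the $(r_1,t_n)$ entry is $\pm\prod_{j\text{ inner}}(\zeta-j)^n$.

For an eigenvalue $\lambda$ of the cascade put $p(\zeta)=\det(\zeta I-\Lap)/(\zeta-\lambda)$. Then $p(\Lap)\bm{e}_{r_1}=\adj(\lambda I-\Lap)\bm{e}_{r_1}$ is an eigenvector for $\lambda$, being nonzero by Theorem~\ref{thm:hy}. Its norm is at least one if $\lambda$ is an integer, and at least $(5k^2)^{-N}$ otherwise. Since $\|p\|_1\le(1+2N)^N$, Lemma~\ref{lem:reach} completes the proof.
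\end{pf}

We turn to the lower bounds. Let $\mu\ge3/4$ and $0<\eta\le1/4$. A \emph{$(\mu,\eta)$-trap} of a graph $H$ with root $\rho$ is a unit vector $\bm{w}$ such that
\[
w(\rho)=0,\qquad\|(\Lap_H-\mu I)\bm{w}\|\le\eta .
\]
If $H$ is connected to other vertices only through $\rho$ and $\bm{w}$ is extended by zeros, then the vector $(\Lap-\mu I)\bm{w}$ is also just extended by zeros. We call $\Lap_H+\bm{e}_\rho\bm{e}_\rho^T$ the \emph{grounded matrix} of $H$.
\begin{lem}\label{lem:lb}
Let $\mu\ge3/4$, $0<\eta\le1/4$ and $T>0$.
\begin{enumerate}
\item[(a)] If a unit vector $\bm{w}$ satisfies $B^T\bm{w}=\bm{0}$ and $\|(\Lap_G-\mu I)\bm{w}\|\le\eta$, then $E_T(G,B)\ge(2\eta)^{-2}$.
\item[(b)] Let $t\ge1$ and let $H_0,\ldots,H_t$ be distinct components of $G-o$, each joined to the vertex $o$ by a single edge at its root. If each $H_j$ has a $(\mu,\eta)$-trap and contains no vertex of $S$, then $E_T(G,B_S)\ge(8\eta)^{-2t}$.
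\end{enumerate}
\end{lem}
\begin{pf}
(a) Put $\bm{g}=(\Lap-\mu I)\bm{w}$ and $\xi=\bm{w}^T\Lap\bm{x}$. Since $\bm{w}^T\dot{\bm{x}}=-\xi$, we have $\dot\xi=-\mu\xi+\bm{g}^T\dot{\bm{x}}$. By~(\ref{eq:reg}), $|\xi(T)|\le\eta\|\bm{u}\|/\sqrt{2\mu}\le\eta\|\bm{u}\|$. If the final state is $\bm{w}$, then $\xi(T)\ge\mu-\eta\ge1/2$.

(b) The grounded matrix of $H_j$ has a unit eigenvector $\bm{\phi}_j$ whose eigenvalue $\mu_j$ is within $\eta$ of $\mu$. Extend it by zeros, and let $c_j$ be its entry at the root. Write $x_o$ for the state of $o$. The function $y_j=\bm{\phi}_j^T\bm{x}$ satisfies $\dot y_j=-\mu_jy_j+c_jx_o$, and hence
\[
\dot y_j(T)=c_j\int_0^Te^{-\mu_j\tau}\dot x_o(T-\tau)\,d\tau .
\]
Choose a unit vector $\bm{\alpha}\in\mathbb{R}^{t+1}$ with $\sum_j\alpha_jc_j(\mu_j-\mu)^i=0$ for $0\le i<t$, and put $\kappa(\tau)=\sum_j\alpha_jc_je^{-\mu_j\tau}$. Taylor's formula for $\nu\mapsto e^{-\nu\tau}$ at $\mu$ gives
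\[
|\kappa(\tau)|\le\sqrt{t+1}\,\frac{(\eta\tau)^t}{t!}e^{-\tau/2},\qquad
\int_0^\infty\kappa^2\le(t+1)(2\eta)^{2t}.
\]
Suppose the final state is the unit vector $\sum_j\alpha_j\bm{\phi}_j$. Then $\sum_j\alpha_j\dot y_j(T)=-\sum_j\alpha_j^2\mu_j\le-1/2$. By the Cauchy--Schwarz inequality and~(\ref{eq:reg}), $1/4\le(t+1)(2\eta)^{2t}\|\bm{u}\|^2$. Finally, $4(t+1)\le16^t$.
\end{pf}

Traps with very small $\eta$ are produced by a comb, that is, a path with a leaf attached to each vertex.
\begin{lem}\label{lem:comb}
Let $M_0$ be a real symmetric matrix with a distinguished index $a_{n+1}$. Suppose that some $\bm{z}\ne\bm{0}$ satisfies
\[
\|(M_0-\theta I)\bm{z}\|+|z(a_{n+1})|\le\delta\|\bm{z}\|,\qquad\delta\le1/8 .
\]
Extend $M_0$ to a symmetric matrix $M$ with new indices $a_i,a_i'$, $1\le i\le n$, such that
\[
M(a_i,a_{i+1})=M(a_i,a_i')=-1,\quad M(a_i',a_i')=\theta,\quad|M(a_i,a_i)-\theta|\le2,
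\]
and all new entries not determined by these conditions are zero. Then $M$ has an eigenpair $(\mu,\bm{w})$ with $\|\bm{w}\|=1$, $|\mu-\theta|\le\delta$ and $|w(a_1)|\le(2\delta)^n$.
\end{lem}
\begin{pf}
Extending $\bm{z}$ by zeros shows that $M$ has an eigenvalue $\mu$ within $\delta$ of $\theta$. Let $\bm{w}$ be a unit eigenvector, $\omega_i=|w(a_i)|$ and $\omega_0=0$. Row $a_i'$ gives $\omega_i\le\delta|w(a_i')|$, and row $a_i$ gives $|w(a_i')|\le\omega_{i-1}+3\omega_i+\omega_{i+1}$. If $\omega_{i-1}\le\omega_i$, it follows that $(1-4\delta)\omega_i\le\delta\omega_{i+1}$, so $\omega_i\le2\delta\omega_{i+1}$. By induction this holds for every $i\le n$, and $\omega_{n+1}\le1$.
\end{pf}

Let $\mathbb{H}_m$ consist of the cascade $\mathbb{G}_m^4$, a path $\rho\,a_1\cdots a_{2m}\,r_1$, and a leaf $a_i'$ at each $a_i$. It has $8m+1$ vertices and degrees at most three, and its root $\rho$ has degree one.
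\begin{lem}\label{lem:cubic}
For $m\ge4$, the graph $\mathbb{H}_m$ is controllable and has a $(\mu,\eta)$-trap with $\eta=4^{-m(m-2)}$.
\end{lem}
\begin{pf}
Let $\Lap'$ be the Laplacian matrix of the cascade. As observed in~\cite{hy19}, the vector $\bm{z}$ that equals $(-2)^{i-1}(1,1,-2,0)$ on the $i$th copy satisfies $\Lap'\bm{z}=\bm{z}$, because it takes equal values at the ends of each connecting edge. Note that $z(r_1)=1$ and $\|\bm{z}\|\ge2^m$. Delete the row and column $\rho$ from the Laplacian matrix of $\mathbb{H}_m$. Lemma~\ref{lem:comb} applies to the result with $M_0=\Lap'+\bm{e}_{r_1}\bm{e}_{r_1}^T$, $\theta=1$, $\delta=2^{1-m}$ and $n=2m$. Setting $w(\rho)=0$ gives the trap.

Suppose $(\lambda,\bm{x})$ is an eigenpair with $x(\rho)=0$, and let $\bm{x}'$ be the restriction of $\bm{x}$ to the cascade. If $\lambda\ne1$, the rows $\rho,a_1',a_1,a_2',a_2,\ldots$ show in turn that $\bm{x}$ vanishes on the comb and at $r_1$. Then $\Lap'\bm{x}'=\lambda\bm{x}'$, and $\bm{x}'=\bm{0}$ by Theorem~\ref{thm:hy}. If $\lambda=1$, the rows $a_i'$ give $x(a_i)=0$, so $(\Lap'-I)\bm{x}'=-x(r_1)\bm{e}_{r_1}$. Multiplying by $\bm{z}^T$ gives $x(r_1)=0$, and again $\bm{x}'=\bm{0}$. The rows $a_i$ then give $x(a_i')=0$. In both cases $\bm{x}=\bm{0}$, a contradiction.
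\end{pf}

Identical copies of a graph cannot serve as the branches in Lemma~\ref{lem:lb}(b), since three identical branches at one vertex produce a repeated eigenvalue. We now construct different branches that share a trap and also exploit large degrees.

Let $X$ and $Y$ be edge-disjoint graphs on a vertex set $V$, and let $\rho\in V$ and $U\subseteq V$. The \emph{two-layer graph} $H(X,Y,U)$ has the vertex set $V\times\{+,-\}$ and the root $(\rho,+)$. Each layer carries a copy of $X$. For every edge $uv$ of $Y$, both copies of $u$ are joined to both copies of $v$. For every $v\in U$, the two copies of $v$ are joined. Let $I_U$ be the diagonal indicator matrix of $U$. On vectors of the forms $(\bm{x},\bm{x})$ and $(\bm{x},-\bm{x})$, the Laplacian matrix acts respectively as
\begin{equation}\label{eq:pm}
M_+=\Lap_X+2\mathcal{D}_Y-2\mathcal{A}_Y,\qquad M_-=\Lap_X+2\mathcal{D}_Y+2I_U .
\end{equation}
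Define
\[
P=\det(\zeta I-\Lap_X),\quad\bm{c}=\adj(\zeta I-\Lap_X)\bm{e}_\rho,\quad Q=c(\rho),\quad F_U=\sum_{v\in U}c(v).
\]
\begin{lem}\label{lem:mod2}
Modulo two, the characteristic polynomials of the Laplacian matrix and of the grounded matrix of $H(X,Y,U)$ are $P^2$ and $P^2+PQ+F_U^2$, respectively. In particular, they do not depend on $Y$.
\end{lem}
\begin{pf}
Define $P_\pm,\bm{c}_\pm,Q_\pm$ in the same way from $M_\pm$. They are congruent to $P,\bm{c},Q$ modulo two. The first polynomial is $P_+P_-$. The root entry of the resolvent is $\frac12(Q_+/P_++Q_-/P_-)$, so the second polynomial is
\[
P_+P_--Q_-P_+-\tfrac12(Q_+P_--Q_-P_+).
\]
The resolvent identity and~(\ref{eq:pm}) give
\[
\tfrac12(Q_+P_--Q_-P_+)=\tfrac12\,\bm{c}_+^T(M_+-M_-)\bm{c}_-=-\bm{c}_+^T(\mathcal{A}_Y+I_U)\bm{c}_- .
\]
Modulo two we have $\bm{c}^T\mathcal{A}_Y\bm{c}\equiv0$, because $\mathcal{A}_Y$ is symmetric with zero diagonal, and $\bm{c}^TI_U\bm{c}=\sum_{v\in U}c(v)^2\equiv F_U^2$.
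\end{pf}

To select $U$ we use the following form of Brun's pure sieve.
\begin{lem}\label{lem:sieve}
Let $n$ be sufficiently large. For each of at most $2^{\sqrt n/2}$ distinct irreducible polynomials $\pi\in\mathbb{F}_2[\zeta]$, let one residue class modulo $\pi$ be forbidden. Then some polynomial of degree less than $n$ lies in none of these classes.
\end{lem}
\begin{pf}
Choose the polynomial uniformly at random, and let $d$ be the largest even integer not exceeding $\sqrt n$. For $\deg\pi\le d$, the forbidden event has probability $2^{-\deg\pi}$. Any $d$ of these events are independent by the Chinese remainder theorem. There are at most $2^i/i$ irreducible polynomials of degree $i$, so the sum $\sigma$ of these probabilities is at most $1+\log d$. Let $\sigma_i$ be their $i$th elementary symmetric function. By the Bonferroni inequalities, the probability that none of these events occurs is at least
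\[
\sum_{i=0}^{d-1}(-1)^i\sigma_i\ge\prod_{\deg\pi\le d}\left(1-2^{-\deg\pi}\right)-\sigma_d\ge e^{-2\sigma}-\frac{\sigma^d}{d!}.
\]
Each remaining event has probability at most $2^{-d}$. The probability of success is thus at least $(ed)^{-2}-(1+\log d)^d/d!-2^{1-d/2}$, which is positive for large $d$.
\end{pf}

\begin{lem}\label{lem:family}
Let $m$ be sufficiently large, let $h$ be even with $4\le h\le m-2$, and let $10m\ell\le2^{\sqrt m}$. There are controllable rooted graphs $H_1,\ldots,H_\ell$ and a number $\mu$ such that
\begin{enumerate}
\item[(a)] each $H_j$ has $10m$ vertices, degrees at most $13h$, and root degree at most two;
\item[(b)] each $H_j$ has a $(\mu,h^{-m^2/2})$-trap;
\item[(c)] the grounded matrices have pairwise disjoint spectra.
\end{enumerate}
\end{lem}
\begin{pf}
Let $X$ be the path $p_1\cdots p_m\,a_1\cdots a_{2m}$ with a leaf $a_i'$ at each $a_i$, rooted at $\rho=p_1$. It has $5m$ vertices. We call the $a_i$ and $a_i'$ comb vertices. We shall take $H_j=H(X,Y_j,U_j)$.

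We first choose the sets $U_j$, working modulo two. The map $U\mapsto F_U$ is linear in the indicator vector of $U$, and we claim that it is injective. A vector in its kernel is orthogonal to $(\zeta I-\Lap_X)^{-1}\bm{e}_\rho$, and hence to every $\Lap_X^i\bm{e}_\rho$. The vectors with this property form an invariant subspace. If it is nonzero, then over the algebraic closure of $\mathbb{F}_2$ there is an eigenpair $(\lambda,\bm{x})$ with $x(\rho)=0$. The rows $p_i$ force $\bm{x}$ to vanish at $p_1,\ldots,p_m,a_1$. If $\lambda\ne1$, the rows $a_1',a_1,a_2',\ldots$ force $\bm{x}=\bm{0}$. If $\lambda=1$, the rows $a_i'$ give $x(a_i)=0$ and the rows $a_i$ then give $x(a_i')=0$. This proves the claim. By counting, every polynomial of degree less than $5m$ is some $F_U$.

Write $D_j=P^2+PQ+F_{U_j}^2$ and suppose $U_1,\ldots,U_{j-1}$ have been chosen. The product $PD_1\cdots D_{j-1}$ has at most $10m\ell\le2^{\sqrt{5m}/2}$ irreducible factors $\pi$. Squaring is bijective modulo each $\pi$, so $\pi$ divides $P^2+PQ+F^2$ for exactly one residue class of $F$. By Lemma~\ref{lem:sieve} we can choose $U_j$ so that $D_j$ is coprime to this product. Monic integer polynomials that are coprime modulo two have no common complex root. Thus Lemma~\ref{lem:mod2} gives~(c) for any choice of the $Y_j$. It also shows that the Laplacian and grounded matrices of $H_j$ have no common eigenvalue. An eigenvector vanishing at the root would give one, so $H_j$ is controllable.

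Next we choose $Y_j$. Put $\theta=h+3$ and define, on the comb vertices,
\[
d(v)=\begin{cases}
h&\text{if }v=a_i,\ m<i\le2m-2,\\
-h&\text{if }v=a_i',\ m<i\le2m-1,\\
1&\text{if }v=a_{2m},\\
0&\text{otherwise.}
\end{cases}
\]
In every case $\nu(v)=(\theta+d(v)-\deg_Xv)/2$ is an integer between $1$ and $h$. In $Y_j$, join $v$ to $\nu(v)-1$ of the vertices $p_2,\ldots,p_{m-1}$ if $v\in U_j$, and to $\nu(v)$ of them otherwise. Assign these neighbors in cyclic order, continuing from one comb vertex to the next. No edge is repeated, since $h\le m-2$, and no edge of $X$ is used. For $m\ge6$ each $p_i$ receives at most $\lceil4mh/(m-2)\rceil\le6h$ edges. The degrees of $H_j$ are therefore at most $12h+3\le13h$, and~(a) holds.

By~(\ref{eq:pm}), the principal submatrix $M$ of $M_-$ on the comb vertices has the diagonal entries $\theta+d(v)$ and the off-diagonal entries of $\Lap_X$. It does not depend on $j$. Let $M_0$ be its part with indices $a_i,a_i'$, $i>m$, and define
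\[
z(a_{m+i})=h^i\ \ (1\le i<m),\quad z(a_{2m})=0,\quad z(a_{m+i}')=-h^{i-1}\ \ (1\le i\le m).
\]
Substitution gives $(M_0-\theta I)\bm{z}=\bm{e}_{a_{m+1}}$. Since $\|\bm{z}\|\ge\sqrt2\,h^{m-1}$ and $1+h\le\sqrt2\,h$, Lemma~\ref{lem:comb} applies with $\delta=h^{2-m}$ and $n=m$. It yields an eigenpair $(\mu,\bm{w})$ of $M$ with $\mu\ge\theta-1$ and
\[
|w(a_1)|\le(2h^{2-m})^m\le h^{-m^2/2}.
\]
Extend $\bm{w}$ by zeros on the $p_i$. Then $(M_--\mu I)\bm{w}=-w(a_1)\bm{e}_{p_m}$, so $(\bm{w},-\bm{w})/\sqrt2$ is the trap required in~(b).
\end{pf}

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are positive constants $c,C,N_0$ such that, whenever $N\ge N_0$, $3\le\Delta<N$, $1\le s\le N^{1-\varepsilon}$ and $T\ge1$,
\begin{align}
c\,\frac{\min\{s,\Delta\}}{s}\cdot\frac{N^2\log\Delta}{s}&\le\log\El\le C\,\frac{N^2\log\Delta}{s},\label{eq:main1}\\
c\,\frac{N^2\log\Delta}{s^2}&\le\log\Ef\le C\,\frac{N^2\log\Delta}{s^2}.\label{eq:main2}
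\end{align}
The graphs that give the lower bounds depend only on $N,\Delta,s$, and they give these bounds for every $T>0$.
\end{thm}
\begin{pf}
The upper bounds follow from Theorem~\ref{thm:ub}, because $\log N\le N^\varepsilon\le N/s$ for large $N$. For the lower bounds put $m=\lfloor N/(62s)\rfloor$. For large $N$ we have
\[
m\ge N/(63s)\ge N^\varepsilon/63,\qquad N\le2^{\sqrt m}.
\]
If $\Delta<52$, let $H=\mathbb{H}_m$ and $\eta=4^{-m(m-2)}\le2^{-m^2}$. If $\Delta\ge52$, let $h$ be the largest even integer not exceeding $\min\{\Delta/13,m-2\}$. Then $h\ge\max\{4,\Delta^{\varepsilon/4}\}$ for large $N$. In this case let $H$ be a graph from Lemma~\ref{lem:family} and $\eta=h^{-m^2/2}$. In both cases $H$ is controllable, has at most $10m$ vertices, and has a $(\mu,\eta)$-trap with
\begin{equation}\label{eq:eta}
\eta\le\Delta^{-\varepsilon m^2/8}.
\end{equation}

Join the roots of $s+1$ copies of $H$ to form a path. Append a path at the first root so that the total number of vertices is $N$. By Theorem~\ref{thm:grow} the resulting graph belongs to $\mathcal{C}(N,\Delta)$. For any $B$ with $s$ columns, some unit vector $\bm{w}$ in the span of the $s+1$ traps satisfies $B^T\bm{w}=\bm{0}$. The traps, and also their images under $\Lap-\mu I$, are supported on different copies. Hence $\|(\Lap-\mu I)\bm{w}\|\le\eta$. Lemma~\ref{lem:lb}(a) and~(\ref{eq:eta}) give the lower bound in~(\ref{eq:main2}). Since $\El\ge\Ef$, they also give the one in~(\ref{eq:main1}) when $\Delta<52$.

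Now let $\Delta\ge52$ and put
\[
t=\min\{s,\lfloor\Delta/3\rfloor\},\qquad\ell=2t+1,\qquad g=\lceil s/t\rceil .
\]
Since $10m\ell\le N\le2^{\sqrt m}$, Lemma~\ref{lem:family} supplies $H_1,\ldots,H_\ell$. Join their roots to a new vertex $o$ and call the result $\Sigma$. We claim that $\Sigma$ is controllable at $o$. If an eigenvector vanishes at $o$, each of its nonzero restrictions to a branch is an eigenvector of the grounded matrix of that branch. By Lemma~\ref{lem:family}(c) there is only one such branch. Row $o$ then shows that the eigenvector vanishes at the root of this branch, contradicting the controllability of the branch.

Join the roots of $g$ copies of $\Sigma$ to form a path. The number of vertices is $g(1+10m\ell)\le(2s/t)\cdot31mt\le N$. Append a path at the first root to obtain an $N$-vertex graph $G$. The copies of $o$ have degrees at most $\ell+2\le\Delta$, so $G\in\mathcal{C}(N,\Delta)$ by Theorem~\ref{thm:grow}. For any set $S$ of $s$ leaders, some copy of $\Sigma$ contains at most $t$ leaders, and hence has $t+1$ branches without a leader. Lemma~\ref{lem:lb}(b) gives $E_T(G,B_S)\ge(8\eta)^{-2t}$. Together with~(\ref{eq:eta}) and $t\ge\min\{s,\Delta\}/4$, this proves the lower bound in~(\ref{eq:main1}).
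\end{pf}

\begin{cor}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:main}, if $s\le\Delta$ then $\log\El=\Theta(N^2\log\Delta/s)$. In particular, without a degree constraint $\log\El=\Theta(N^2\log N/s)$ for all $s\le N^{1-\varepsilon}$. The implied constants depend only on $\varepsilon$.
\end{cor}

\begin{exmp}
Let $T\ge1$ and $m\ge4$. By Theorem~\ref{thm:casc}, the cascade $\mathbb{G}_m^4$ is driven from $r_1$ with energy $\exp(O(m\log m))$. Append $2m+1$ vertices one after another, as~\cite{hy19} permits, and attach a leaf to each of them except the new input vertex. The result is $\mathbb{H}_m$, with $N=8m+1$ vertices. It is still controllable and its maximum degree is still three. However, Lemmas~\ref{lem:lb}(a) and~\ref{lem:cubic} give
\[
E_T(\mathbb{H}_m,\bm{e}_\rho)\ge\tfrac14\,2^{(N-1)(N-17)/16},
\]
no matter how large $T$ is. The proof of~(\ref{eq:ub1}) with $s=1$ shows that a graph of maximum degree three never needs more than $6^{N^2+O(N\log N)}$ from a vertex at which it is controllable.
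\end{exmp}

\section{Conclusions and Future Works}
We have studied the energy guaranteed by single-input Laplacian controllability under a degree constraint. With one input the worst exponent has order $N^2\log\Delta$, whereas the cascades of identical antiregular graphs have an exponent of order at most $N\log N$. A further enlargement of the controllable class thus needs its own energy analysis, since even a comb can remove this advantage. For $s\le N^{1-\varepsilon}$, the worst exponent is divided by a factor of order $s^2$ if the inputs have arbitrary real gains, but only by a factor of order $s$ if they are connected to $s\le\Delta$ single vertices.

Our results concern the hardest unit target, and not the particular transition between consensus states simulated in~\cite{hy19}. The extremal graph depends on $s$, and the constants have not been optimized. For $s>\Delta$ the order of $\log\El$ remains open. It would also be of interest to treat $s$ binary control vectors. The lower bound in~(\ref{eq:main2}) applies to them, because a binary input matrix has norm at most $N$, but we do not know whether the upper bound does.

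\begin{thebibliography}{99}
\bibitem{par12} G.~Parlangeli, G.~Notarstefano, On the reachability and observability of path and cycle graphs, IEEE Trans. Automat. Control 57 (2012) 743--748.
\bibitem{agu15} C.~O. Aguilar, B.~Gharesifard, Laplacian controllability classes for threshold graphs, Linear Algebra Appl. 471 (2015) 575--586.
\bibitem{hud16} M.~Hudoba de Badyn, M.~Mesbahi, Growing controllable networks via whiskering and submodular optimization, arXiv:1609.08733.
\bibitem{hsu18} S.-P. Hsu, Laplacian controllability of interconnected graphs, arXiv:1808.03022.
\bibitem{hy19} S.-P. Hsu, P.-Y. Yang, Generalizing Laplacian controllability of paths, arXiv:1902.05671.
\bibitem{sun13} J.~Sun, A.~E. Motter, Controllability transition and nonlocality in network control, Phys. Rev. Lett. 110 (2013) 208701.
\bibitem{pas14} F.~Pasqualetti, S.~Zampieri, F.~Bullo, Controllability metrics, limitations and algorithms for complex networks, IEEE Trans. Control Netw. Syst. 1 (2014) 40--52.
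\bibitem{ols16} A.~Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity, arXiv:1511.00205.
\bibitem{yan15} G.~Yan, G.~Tsekenis, B.~Barzel, J.-J. Slotine, Y.-Y. Liu, A.-L. Barab\'asi, Spectrum of controlling and observing complex networks, arXiv:1503.01160.
\bibitem{bal26} L.~Ballotta et al., Sparsity in control problems: Recent trends and open challenges, arXiv:2610.09787.
\bibitem{mig82} M.~Mignotte, Some useful bounds, in: Computer Algebra, Springer, 1982, pp.~259--263.
\bibitem{abr23} A.~Abrams, Z.~Landau, J.~Pommersheim, N.~Srivastava, On eigenvalue gaps of integer matrices, arXiv:2212.07032.
\bibitem{chen99} C.-T. Chen, Linear System Theory and Design, 3rd ed., Oxford University Press, 1999.
\bibitem{fli95} M.~Fliess, J.~L\'evine, P.~Martin, P.~Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, Internat. J. Control 61 (1995) 1327--1361.
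\bibitem{awe08} B.~Awerbuch, R.~Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008) 97--114.
\bibitem{mah64} K.~Mahler, An inequality for the discriminant of a polynomial, Michigan Math. J. 11 (1964) 257--262.
\end{thebibliography}
\end{document}
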